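\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}

\title{Learning the Best Combination of $J$ Independent Forecasts Under Heavy-Tailed Unimodal Errors:\\ The $J^{3/2}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under heavy-tailed errors, the best way to combine forecasts is generally nonlinear, and it depends on the entire error distribution of every forecaster. We determine how long a track record is needed to learn it. The $J$ forecasters are assumed to have independent errors, i.i.d.\ over time, with unknown and possibly different unimodal densities. No density may exceed $\exp(J^{1/4})$ divided by a typical error spread, but there is no condition on symmetry, smoothness, moments or tails. For large $J$ and any fixed small tolerance, order $J^{3/2}$ past periods are necessary and sufficient, with no logarithmic factor. Given such a record, a polynomial-time method approximates in total variation the predictive distribution of an oracle that knows all the densities, and so nearly attains its risk under every bounded loss. Given only $n\ll J^{3/2}$ periods, every method can be less accurate than the oracle by a factor of order $J^{1/2}/n^{1/3}$, even for symmetric errors close to a prescribed Student's $t$ or normal law. If the errors also share an independent i.i.d.\ shock with an arbitrary distribution, order $J^{3/2}\log J$ periods suffice for any prescribed error radius.
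\end{abstract}

\section{Introduction}

Since Bates and Granger (1969), the main reason for combining forecasts has been that the combination can be much more accurate than any of its ingredients. For independent normal errors the best combination is the inverse-variance weighted average, and learning it means learning one number per forecaster. Heavy tails change this. If $J$ forecasters have independent standard Cauchy errors, every fixed convex combination again has a standard Cauchy error, while a nonlinear combination has error of order $J^{-1/2}$. The optimal rule for known error densities is that of Pitman (1939). In practice the densities have to be learned from past errors.

Cheng, Wang and Yang (2015) took up forecast combination under heavy tails within the AFTER scheme of Yang (2004). Their $t$-AFTER and $g$-AFTER mix over a pool of normal, double-exponential and Student's $t$ laws, because short records say little about the shape of the errors. Their risk bounds assume one of these three families and compare the combination with the best single forecaster. Two questions remain. Can one attain the accuracy of the best \emph{combination} without specifying any family? If so, how many past periods does it take?

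In this paper, we answer both questions for independent errors with unimodal densities, under a weak bound on the height of the densities. The required number of periods is of order $J^{3/2}$, however heavy the tails are. Roughly, the exponent arises as follows. A median-type rule locates the target to within $J^{-1/2}$ of the error spread. At that resolution a unimodal density can behave like a staircase with $\sqrt J$ steps. The steps of all $J$ densities together carry as much information as their overall shapes, and about $J$ observations are needed on each step to locate it.

Technically, the obstacle is that the error densities cannot be learned. The minimax $L_1$ risk for a monotone density grows with the product of its height and the length of its support, and it does not tend to zero uniformly when the support is unrestricted (Birg\'e, 1987). The usual argument, which learns each factor of a product law in Hellinger distance and plugs in the estimates (see, e.g., Guo et al., 2021), is therefore unavailable. We show that a combination needs much less. It is enough to estimate the square root of each density up to a fixed additive tolerance, and to treat the density as flat wherever it falls below that tolerance. The resulting product is far from the true likelihood. But their ratio is nearly constant over the short interval in which the target is known to lie, so it cancels on normalization.

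Earlier work addresses other benchmarks or narrower models. Moulin, Esposito and van der Hoeven (2025) and Shibukawa and Ito (2026) bound the regret against the best single expert under moment conditions. Chierichetti et al.\ (2014), Compton and Valiant (2024) and Han, Shetty and Shkrob (2026) estimate a common mean from normal observations with unknown variances. Stone (1975) adapts asymptotically to one fixed symmetric density shared by all observations, and Compton and Valiant (2025) give near-optimal finite-sample bounds for one known unimodal density. The closest question is that of Lin and Chen (2023), who study the sample complexity of aggregating probability forecasts based on discrete signals. For conditionally independent signals, their bound does not grow with the number of experts. To our knowledge, the length of record needed to learn the optimal combination of real-valued forecasts with unknown nonparametric error laws has not been determined before.

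Section 2 describes the method and gives matching upper and lower bounds. Section 3 allows a shock that is common to all forecasters, and section 4 concludes. All proofs are in the appendix.

\section{Learning the Optimal Combination}

\subsection{Problem Setting}

In period $i$, forecaster $j\in\{1,\dots,J\}$ issues the forecast $\hat y_{i,j}=y_i+e_{i,j}$ of $y_i$. The errors $e_{i,j}$ are independent over $i$ and $j$, and $e_{i,j}$ has distribution $P_j$ with density $f_j$. We observe the errors of periods $1,\dots,n$, called the \emph{record}, and the forecasts $X=(X_1,\dots,X_J)$ for period $n+1$. The target $y=y_{n+1}$ is an unknown real number. Write
\[
\phi_j=\sqrt{f_j},\qquad F(x)=\prod_{j=1}^J f_j(x_j),\qquad Q_j(\lambda)=\sup_a P_j[a,a+\lambda].
\]
For a vector $x$ and a number $t$, $x-t$ means that $t$ is subtracted from every coordinate. The $L_2(\mathbb R)$ norm is $\|\cdot\|$, the Lebesgue measure of a set $S$ is $|S|$, and $\TV$ is half the $L_1$ distance. The letters $c$ and $C$ denote positive constants, which are universal unless stated otherwise.

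\subsection{The Pitman Combination}

A combination $T$ is \emph{equivariant} if $T(x+t)=T(x)+t$. Examples are linear combinations with weights summing to one and any intercept, weighted medians, trimmed means and the individual forecasts. An oracle that knows $f_1,\dots,f_J$ can form the predictive density
\begin{equation}\label{eq:pi}
\pi(t\mid X)=\frac{F(X-t)}{\int F(X-u)\,du}.
\end{equation}
For equivariant $T$, the conditional law of $T(X)-y$ given the differences $X_j-X_1$ is the law of $T(X)-t$ with $t\sim\pi(\cdot\mid X)$ (Pitman, 1939). Hence, for a measurable loss $L:\mathbb R\to[0,1]$, the infimum of $EL(T(X)-y)$ over all equivariant combinations is
\[
R^*(L)=E\inf_a\int L(a-t)\,\pi(t\mid X)\,dt .
\]
This is our benchmark.

\subsection{The Local Product Method}

Let $N=\lfloor n/2\rfloor$. Let $\hat P_j$ and $\tilde P_j$ be the empirical distributions of the errors of forecaster $j$ in the first $N$ and the next $N$ periods. For $\lambda\ge0$ put
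\begin{equation}\label{eq:q}
\hat q_j(\lambda)=\max_a\ \min\{\hat P_j[a-\lambda,a],\ \hat P_j[a,a+\lambda]\}.
\end{equation}
This is a nondecreasing, right-continuous step function that eventually is at least $1/2$. The method has one parameter $A$, which sets the confidence level of its first step.

\begin{enumerate}
\item \emph{Pilot.} Let $\Lambda$ be the smallest $\lambda$ with $\sum_j\hat q_j(\lambda)\ge A\sqrt J$, and let $d_j$ attain the maximum in \eqref{eq:q} at $\lambda=\Lambda$. Put $M=\sum_j\hat P_j(-\infty,d_j]$. Let $T(X)$ be the $\lceil M\rceil$-th smallest of the numbers $X_j-d_j$.

\item \emph{Peaks.} With $\gamma=4\sqrt{(\log N)/N}$, let
\[
s_j=\max_{\lambda>0}\frac{\sqrt{\hat q_j(\lambda)}-\gamma}{\sqrt\lambda}.
\]
Let $a_j$ attain the maximum in \eqref{eq:q} at a maximizing $\lambda$.

\item \emph{Shapes.} Let $g_j$ be the estimator of Grenander (1956) with mode $a_j$. That is,
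\[
g_j(x)=\inf_{a_j\le u<x}\ \sup_{v\ge x}\frac{\tilde P_j(u,v]}{v-u}\qquad(x>a_j),
\]
with the mirror-image formula for $x<a_j$. Put $\hat\phi_j=\min\{s_j,\sqrt{g_j}\}$ and $\hat\phi_j(a_j)=s_j$.

\item \emph{Product.} With $\kappa=(N\Lambda)^{-1/2}$, report the probability density
\begin{equation}\label{eq:pihat}
\hat\pi(t\mid X)\ \propto\ 1\{|t-T(X)|\le\Lambda\}\,G(X-t),\qquad G(x)=\prod_{j=1}^J\bigl(\hat\phi_j(x_j)+\kappa\bigr)^2 .
\end{equation}
\end{enumerate}
Under the assumptions of Theorem 1, $\Lambda$ and the $s_j$ are positive and finite almost surely. Each $\hat\phi_j$ is a compactly supported unimodal step function with $\|\hat\phi_j\|\le1$. Thus $\hat\pi$ is a step density, and it can be computed with a number of operations polynomial in $n$ and $J$.

\subsection{Risk Bounds}

\subsubsection{Conditions}

\noindent{\bf Condition 1.} Each $f_j$ is unimodal: it is nondecreasing to the left of some point and nonincreasing to the right of it.

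\medskip
\noindent{\bf Condition 2.} There are $b>0$ and $B\ge1$ such that
\[
\frac1J\sum_{j=1}^J Q_j(b)\ge\frac12\qquad\text{and}\qquad \max_j\ \sup_x f_j(x)\le \frac Bb .
\]

Condition 1 covers normal, double-exponential, Student's $t$, stable and log-normal errors, with arbitrary biases and with a different law for each forecaster. In Condition 2, $b$ is a typical spread of the errors, and $B$ limits how sharply peaked any one density can be relative to it. Neither condition restricts the tails. The method does not use $b$ or $B$.

\subsubsection{An Upper Bound}

\begin{theorem}
Suppose Conditions 1 and 2 hold, $8\le A\le\sqrt J/8$ and $n\ge4J^{3/2}$. With $\ell=\log(nB)$,
\begin{equation}\label{eq:main}
E\,\TV(\hat\pi,\pi)\le C\left\{e^{-A^2}+\Bigl(\frac{AJ^{3/2}}{n}\Bigr)^{1/4}+\Bigl(\frac{AJ^{5/2}\ell^2}{n^2}\Bigr)^{1/6}+\Bigl(\frac{J\ell\log n}{n}\Bigr)^{1/2}\right\}.
\end{equation}
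If in addition $B\le\exp(J^{1/4})$, then
\begin{equation}\label{eq:simple}
E\,\TV(\hat\pi,\pi)\le C\left\{e^{-A^2}+\Bigl(\frac{AJ^{3/2}}{n}\Bigr)^{1/4}\right\}.
\end{equation}
\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Let $L$ be any measurable loss with values in $[0,1]$, and let $\hat y$ be an equivariant minimizer of $\int L(a-t)\hat\pi(t\mid X)\,dt$. This integral differs from the oracle's by at most $\TV(\hat\pi,\pi)$, uniformly in $a$. Therefore
\[
EL(\hat y-y)\le R^*(L)+2E\,\TV(\hat\pi,\pi).
\]
An approximate minimizer adds only its optimization error. One density $\hat\pi$ serves all losses, and the leading constant is one.
\item An equivariant prediction interval with $\hat\pi$-probability $1-\alpha$ has coverage within $\TV(\hat\pi,\pi)$ of $1-\alpha$. This holds conditionally on the record and on the current disagreements $X_j-X_1$.
\item For $B\le\exp(J^{1/4})$ and $0<\delta<1/2$, a suitable $A$ makes \eqref{eq:simple} at most $\delta$ once $J\ge C\log(1/\delta)$ and $n\ge C\delta^{-4}\sqrt{\log(1/\delta)}\,J^{3/2}$.
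\end{enumerate}

\subsubsection{A Matching Lower Bound}

The next result applies to every combination method, including randomized and non-equivariant ones.

\begin{theorem}
Let $f_0$ be a standard normal, double-exponential or Student's $t$ density, with any degrees of freedom. There are constants $c_0,C_0,J_0$, depending only on $f_0$, with the following property. Let $J\ge J_0$ and $1\le n\le J^{3/2}/8$. For every forecast $\hat y$ based on the record and $X$, there are a target $y$ and symmetric unimodal densities $f_1,\dots,f_J$ with
\[
\sup_x\Bigl|\frac{f_j(x)}{f_0(x)}-1\Bigr|\le\frac1{4n^{1/3}}
\]
such that
\[
\Pr\bigl(|\hat y-y|\le c_0J^{-1/2}\bigr)\le0.1 ,
\]
while an equivariant combination $T^*$ that uses these densities satisfies
\[
\Pr\bigl(|T^*(X)-y|\le C_0\,n^{1/3}J^{-1}\bigr)\ge0.9 .
\]
\end{theorem}

Let $\mathcal F_J$ be the set of all $(f_1,\dots,f_J)$ that satisfy Conditions 1 and 2 with $B=\exp(J^{1/4})$. Let $n^*(J,\delta)$ be the smallest $n$ with the following property: for each $r>0$, some method has $\Pr(|\hat y-y|>r)$ at most $\delta$ above that of the best equivariant combination, uniformly over $\mathcal F_J$ and $y$.

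\begin{corollary}
For each $\delta\in(0,0.8)$ there are $c_\delta,C_\delta>0$ such that, for all sufficiently large $J$,
\[
c_\delta J^{3/2}\le n^*(J,\delta)\le C_\delta J^{3/2}.
\]
\end{corollary}

The upper bound follows from Remarks 1 and 3 above. For the lower bound, the densities of Theorem 2 satisfy Condition 2 with a constant $B$. Take $r=C_0n^{1/3}/J$, which is below $c_0J^{-1/2}$ when $n/J^{3/2}$ is small.

\medskip
\noindent{\bf Remarks.}
\begin{enumerate}
\item The ratio of the two radii in Theorem 2 is of order $J^{1/2}/n^{1/3}$. Order $J^{3/2}$ periods are thus needed even to come within a fixed multiple of the oracle's error.
\item The lower bound already holds near the normal law. In this sense, the unknown shape of the errors determines the length of the record, and arbitrarily heavy tails do not add to its order.
\item The densities in the proof have small jumps. Convolving them with a sufficiently narrow normal density preserves symmetry and unimodality, and changes the two probabilities by as little as we please. So assuming only that the densities are infinitely differentiable would not lower the threshold.
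\end{enumerate}

\section{Errors With a Common Shock}

Real forecasters share the unpredictable part of the target. As in Cheng, Wang and Yang (2015), write $y_i=m_i+\epsilon_i$, and now let $\hat y_{i,j}=m_i+e_{i,j}$. The $m_i$ are never observed, so the record reveals only the dependent errors $e_{i,j}-\epsilon_i$. The $e_{i,j}$ are as in section 2.1.

\medskip
\noindent{\bf Condition 3.} The $\epsilon_i$ are i.i.d.\ and independent of the $e_{i,j}$. Their distribution is unknown and arbitrary.

\begin{theorem}
For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $J\ge C_\delta$, $n\ge C_\delta J^{3/2}\log J$ and $r>0$. There is a method $\hat y$, depending only on $\delta$, $r$, the record and $X$, such that under Conditions 1--3 with $B\le\exp(J^{1/4})$,
\[
\Pr(|\hat y-y|\le r)\ \ge\ \sup_T\ \Pr(|T(X)-y|\le r)-\delta .
\]
The supremum is over all equivariant combinations.
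\end{theorem}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The case $\epsilon_i=0$ is allowed. By Theorem 2, the length of record is therefore optimal up to the factor $\log J$.
\item The method maximizes the past success rate over rules built from products of step functions with $O(J^{3/2})$ steps in total. Unlike the method of section 2.3, it is not claimed to run in polynomial time.
\end{enumerate}

\section{Conclusions}

For many independent forecasters with unimodal errors whose densities are not extremely peaked, the best combination can be learned without choosing an error family and without any assumption on the tails. The record must have length of order $J^{3/2}$. With a much shorter record, every method can miss an arbitrarily large gain in accuracy, so a method that is to be near optimal must rely on stronger assumptions about the shape of the errors.

The results concern the order in $J$. The constants have not been optimized, and we do not claim that the dependence on $\delta$ or $B$ is sharp. We do not know whether the logarithm in Theorem 3 is needed. Error laws that change over time, and dependence beyond one common shock, are not covered.

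\section*{Appendix}

\subsection*{A.1}

We use the following known facts.
\begin{itemize}
\item Fact 1. Let $\hat P$ be the empirical distribution of $N$ draws from $P$, and let $I$ range over intervals. Then $E\sup_I|\hat P(I)-P(I)|\le CN^{-1/2}$, and
\[
\Pr\Bigl(\sup_I\bigl|\hat P(I)^{1/2}-P(I)^{1/2}\bigr|>\gamma\Bigr)\le8(2N+1)^2e^{-N\gamma^2/4}.
\]
These follow from the Dvoretzky--Kiefer--Wolfowitz inequality and from the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1).

\item Fact 2 (Wellner, 1978, Lemma 1). Let $U$ be the empirical distribution function of $N$ uniform variables, and let $0<w_0\le1$. For $z>1$, the probability that $\sup_{w_0\le w\le1}U(w)/w\ge z$ is at most $e^{-Nw_0h(z)}$, where $h(z)=z\log z-z+1$. For $0<z<1$, the same bound holds for the event $\inf_{w_0\le w\le1}U(w)/w\le z$. Also $h(z)\ge(\sqrt z-1)^2$, since the difference equals $2\sqrt z\,h(\sqrt z)$.

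\item Fact 3. For product densities $p=\prod p_j$ and $p'=\prod p'_j$,
\[
\TV(p,p')^2\le\int(\sqrt p-\sqrt{p'})^2\le\sum_j\bigl\|\sqrt{p_j}-\sqrt{p_j'}\bigr\|^2 .
\]
If a density $p$ on $\mathbb R$ is absolutely continuous with Fisher information $I(p)$, then $\|\sqrt{p(\cdot-t)}-\sqrt p\|^2\le t^2I(p)/4$.

\item Fact 4. Any $s\ge D$ real polynomials of degree at most $k$ in $D$ variables take at most $(8eks/D)^D$ sign patterns in $\{-,0,+\}^s$ (Warren, 1968; Goldberg and Jerrum, 1995). If a class of events produces at most $S\ge2$ patterns on any $n$ points, then the expected supremum of the difference between empirical and true probabilities is at most $C\sqrt{(\log S)/n}$ (Boucheron, Bousquet and Lugosi, 2005, section 3).
\end{itemize}

\subsection*{A.2}

By equivariance we take $y=0$. Put
\[
w_j=Q_j(\Lambda)+J^{-1/2},\qquad V_j=\sqrt{w_j/\Lambda},\qquad R_j=\bigl(|\phi_j-\hat\phi_j|-2\kappa\bigr)_+ .
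\]
The set $\{\phi_j>V_j\}$ is an interval. It is shorter than $\Lambda$, since otherwise $Q_j(\Lambda)\ge V_j^2\Lambda=w_j$. Hence
\begin{equation}\label{eq:top}
\|(\phi_j-V_j)_+\|^2\le Q_j(\Lambda)\le w_j .
\end{equation}
Define two events that depend on the first $N$ periods:
\[
\mathcal E_1=\Bigl\{\sum_j\sup_I|\hat P_j(I)-P_j(I)|\le\sqrt J\Bigr\},\qquad
\mathcal E_2=\Bigl\{\max_j\sup_I\bigl|\hat P_j(I)^{1/2}-P_j(I)^{1/2}\bigr|\le\gamma\Bigr\}.
\]
By Fact 1, $\Pr(\mathcal E_1^c)\le C\sqrt{J/N}$ and $\Pr(\mathcal E_2^c)\le72J/N^2$. Lemmas 1--3 are under the assumptions of Theorem 1.

\begin{lemma}
On $\mathcal E_1$ we have $\Lambda\le b$ and $\sum_jw_j\le3A\sqrt J$. Moreover, given the first $N$ periods, $\Pr(|T(X)|>\Lambda)\le2e^{-A^2}$.
\end{lemma}

\begin{proof}
Let $q_j$ be defined by \eqref{eq:q} with $P_j$ in place of $\hat P_j$. Splitting an interval into two parts of equal mass shows that $q_j\ge Q_j/2$. On $\mathcal E_1$, $\sum_j|\hat q_j(\lambda)-q_j(\lambda)|\le\sqrt J$ for all $\lambda$. Thus $\sum_j\hat q_j(b)\ge J/4-\sqrt J\ge A\sqrt J$, which gives $\Lambda\le b$. For $\lambda<\Lambda$ we have $\sum_jQ_j(\lambda)\le2(A+1)\sqrt J$. The $Q_j$ are continuous, so this also holds at $\Lambda$, and the bound on $\sum_jw_j$ follows.

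If $T(X)>\Lambda$, then fewer than $M$ of the events $\{X_j\le d_j+\Lambda\}$ occur. The expected number of these events is
\[
\sum_jP_j(-\infty,d_j]+\sum_jP_j[d_j,d_j+\Lambda]\ \ge\ (M-\sqrt J)+(A-1)\sqrt J .
\]
Hoeffding's inequality bounds the probability by $e^{-2(A-2)^2}\le e^{-A^2}$. If $T(X)<-\Lambda$, then at least $M$ of the events $\{X_j<d_j-\Lambda\}$ occur. Their expected number is at most $M-(A-2)\sqrt J$, so the same bound applies.
\end{proof}

\begin{lemma}
On $\mathcal E_2$ we have $\phi_j(a_j)\ge s_j$, and $|\{\phi_j>s_j+v\}|\le8\gamma^2/v^2$ for all $v>0$.
\end{lemma}

\begin{proof}
At the maximizing $\lambda$, both $[a_j-\lambda,a_j]$ and $[a_j,a_j+\lambda]$ have $P_j$-mass at least $\lambda s_j^2$. Each therefore contains a point where $\phi_j\ge s_j$, and unimodality gives $\phi_j(a_j)\ge s_j$.

Suppose the interval $\{\phi_j>s_j+v\}$ is longer than $2\lambda$ for some $\lambda>0$. Then $\sqrt{\hat q_j(\lambda)}\ge(s_j+v)\sqrt\lambda-\gamma$. The definition of $s_j$ gives $s_j\ge s_j+v-2\gamma/\sqrt\lambda$, that is, $\lambda\le4\gamma^2/v^2$.
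\end{proof}

\begin{lemma}
Condition on the first $N$ periods, and suppose $\mathcal E_1\cap\mathcal E_2$ occurs. For every $\eta\in(0,1]$,
\[
E\|R_j\|^2\le C\Bigl\{\sqrt{w_j/N}+\frac{\ell}{N\eta}+\eta^2w_j+\gamma^2\ell\Bigr\}.
\]
\end{lemma}

\begin{proof}
Drop the index $j$, so that $a$ and $s$ are the peak location and height of step 2. We first show that, for $0<u<u'\le s$,
\begin{equation}\label{eq:levels}
E|\{\phi\le u,\ \hat\phi\ge u'\}|\le\frac2{N(u'-u)^2},\qquad
E|\{\hat\phi\le u,\ \phi\ge u'\}|\le\frac2{N(u'-u)^2}.
\end{equation}
It suffices to prove these bounds, with $1$ in place of $2$, for the parts of the sets to the right of $a$.

For the first bound, $\{\phi>u\}$ is an interval that contains $a$, by Lemma 2. Let $p$ be its right endpoint, and let $x>p$. If $\hat\phi(x)\ge u'$, then $\sup_{v\ge x}\tilde P(p,v]/(v-p)\ge u'^2$. By the probability integral transform we may write $\tilde P(p,v]=U(P(p,v])$, with $U$ as in Fact 2 and $U(w)=1$ for $w>1$. Since $P(p,v]\le u^2(v-p)$, it follows that
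\[
\sup_{w\ge w_0}U(w)/w\ge(u'/u)^2,\qquad w_0=u^2(x-p).
\]
This is impossible if $w_0>1$. Otherwise, by Fact 2, it has probability at most $\exp\{-N(x-p)(u'-u)^2\}$. Integrating over $x>p$ gives the bound.

For the second bound, let $p$ be the right endpoint of $\{\phi\ge u'\}$, which also contains $a$, and let $a<x<p$. If $\hat\phi(x)\le u$, then $g(x)\le u^2$, and so $\inf_{a\le v<x}\tilde P(v,p]/(p-v)\le u^2$. Write $\tilde P(v,p]=U(P(v,p])$. Since $1\ge P(v,p]\ge u'^2(p-v)$, it follows that
\[
\inf_{w_0\le w\le1}U(w)/w\le(u/u')^2,\qquad w_0=u'^2(p-x).
\]
By Fact 2 this has probability at most $\exp\{-N(p-x)(u'-u)^2\}$. Integrating over $x$ proves \eqref{eq:levels}.

Now let $\tau(u)=\kappa+\eta(u-V)_+$. At a point $x$, let $u_-$ and $u_+$ be the smaller and the larger of $\min\{\phi(x),s\}$ and $\hat\phi(x)$. Put $R^0(x)=(u_+-u_--\tau(u_-))_+$. The function $u+\tau(u)$ has slope at most $2$. Hence the set
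\[
\{(u,u'):\ u\ge u_-,\ u+\tau(u)\le u'\le u_+\}
\]
has area at least $R^0(x)^2/4$. For each $(u,u')$ in this set, $x$ belongs to one of the two sets in \eqref{eq:levels}. By Fubini's theorem,
\[
E\|R^0\|^2\le4\int_0^s\int_{\tau(u)}^\infty\frac{4}{Nv^2}\,dv\,du
\le\frac{16}N\Bigl\{\frac V\kappa+\frac1\eta\log\Bigl(1+\frac s\kappa\Bigr)\Bigr\}
\le16\sqrt{w/N}+\frac{16\ell}{N\eta}.
\]
The last step uses $s\le\sqrt{B/b}$ and $\sqrt{B/b}/\kappa\le\sqrt{NB}$, which hold by Lemmas 1 and 2.

Since $u_-\le\phi(x)$, we have
\[
R\le R^0+\eta(\phi-V)_++(\phi-s-\kappa)_+ .
\]
The second term is bounded by \eqref{eq:top}. The third term vanishes if $\sqrt{B/b}\le\kappa$. Otherwise, by Lemma 2, its squared norm is at most $\int_\kappa^{\sqrt{B/b}}2v\cdot8\gamma^2v^{-2}\,dv\le8\gamma^2\ell$.
\end{proof}

The next lemma is the main step. It does not depend on how $T$, $\Lambda$ and the $\hat\phi_j$ were obtained.

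\begin{lemma}
Suppose Condition 1 holds. Fix an equivariant $T$, a number $\Lambda>0$ and an integer $N\ge J^{3/2}$, and let $\kappa=(N\Lambda)^{-1/2}$. Fix bounded, compactly supported unimodal functions $\hat\phi_j\ge0$ with $\|\hat\phi_j\|\le1$. Define $\hat\pi$ by \eqref{eq:pihat}, and put
\[
\rho_j=\sqrt{w_j/N}+\|R_j\|^2,\qquad\rho=\sum_j\rho_j .
\]
Then, with the expectation taken over $X$,
\[
E\,\TV(\hat\pi,\pi)\le2\Pr(|T(X)|>\Lambda)+C\sqrt\rho .
\]
\end{lemma}

\begin{proof}
We may assume that $\rho$ is smaller than a suitable universal constant.

\emph{Step 1: oscillations.} Drop the index $j$, and put $\psi=\hat\phi+\kappa$. Then $\psi\ge\kappa$ and $|\phi-\psi|\le3\kappa+R$. Let $o(x)$ be the sum of the oscillations of $\phi$ and $\hat\phi$ on the window $[x-2\Lambda,x+2\Lambda]$, and put
\[
\omega=\kappa\int\min\{o(x),\kappa\}\,dx .
\]
Let $\xi$ be either $\phi$ or $\hat\phi$. Each set $\{\xi>u\}$ is an interval, so the set of $x$ whose window meets both it and its complement has measure at most $8\Lambda$. Integrating over $0<u<V$ shows that the oscillation of $\min\{\xi,V\}$ has integral at most $8\Lambda V$. The interval $\{\xi>V\}$ has length at most $V^{-2}$, so the set of $x$ whose window meets it has measure at most $V^{-2}+4\Lambda$. Therefore
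\begin{equation}\label{eq:omega}
\omega\le2\{8\kappa\Lambda V+\kappa^2(V^{-2}+4\Lambda)\}=16\sqrt{w/N}+\frac2{Nw}+\frac8N\le26\sqrt{w/N}.
\end{equation}
The last step uses $Nw^3\ge1$ and $Nw\ge1$.

\emph{Step 2: a correction that does not depend on the shift.} Let
\[
S=\{x:\ o(x)\le\kappa,\ |\phi(x)-\psi(x)|\le4\kappa\}.
\]
Put $\chi=\phi/\psi$ on $S$ and $\chi=1$ elsewhere. Then $0\le\chi\le5$. Fix $|t|\le2\Lambda$, and write $\phi_t=\phi(\cdot-t)$ and $\psi_t=\psi(\cdot-t)$.

On $S$ we have $|\phi_t-\chi\psi_t|\le|\phi_t-\phi|+\chi|\psi-\psi_t|\le5o$, and $o^2\le\kappa\min\{o,\kappa\}$. Outside $S$ we have $o>\kappa$ or $R>\kappa$, so $\kappa^2|S^c|\le\omega+\|R\|^2$. There, $|\phi_t-\chi\psi_t|\le3\kappa+R(\cdot-t)$. Together these give
\begin{equation}\label{eq:hell}
\|\phi_t-\chi\psi_t\|^2\le43\,\omega+20\|R\|^2 .
\end{equation}
In particular, $\mu(t)=\int\chi^2\psi_t^2$ is finite.

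The function $\psi^2-\kappa^2$ is integrable, so $\int(\psi_t^2-\psi^2)=0$. Consequently
\[
\mu(t)-\mu(0)=\int_S(\chi^2-1)(\psi_t^2-\psi^2).
\]
On $S$ we have $|\chi^2-1|\le24\kappa/\psi$. We also have $\psi_t\le\psi+\kappa\le2\psi$, so $|\psi_t^2-\psi^2|\le3\psi o$. Hence
\begin{equation}\label{eq:mass}
|\mu(t)-\mu(0)|\le72\,\omega .
\end{equation}

\emph{Step 3: the product.} Restore the index $j$. By \eqref{eq:omega} and \eqref{eq:hell}, $|\sqrt{\mu_j(t)}-1|\le C\sqrt{\rho_j}$. It follows that the probability density $p_{j,t}=\chi_j^2\psi_{j,t}^2/\mu_j(t)$ satisfies $\|\sqrt{p_{j,t}}-\phi_{j,t}\|^2\le C\rho_j$. By Fact 3, $\prod_jp_{j,t}$ is within $C\sqrt\rho$ of $F(\cdot-t)$ in $L_1$. By \eqref{eq:omega} and \eqref{eq:mass},
\[
\Bigl|\prod_j\frac{\mu_j(t)}{\mu_j(0)}-1\Bigr|\le C\rho .
\]
Thus the function $H(x)=\prod_j\chi_j(x_j)^2/\mu_j(0)$, which does not depend on $t$, satisfies
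\begin{equation}\label{eq:prod}
\int_{\mathbb R^J}|F(x-t)-H(x)G(x-t)|\,dx\le C\sqrt\rho\qquad\text{for all }|t|\le2\Lambda .
\end{equation}

\emph{Step 4: normalization.} Let $W(x)=[T(x)-\Lambda,T(x)+\Lambda]$ and $Z(x)=\int_{W(x)}F(x-t)\,dt$. Let $\Psi(x)$ be the total variation distance between $\hat\pi(\cdot\mid x)$ and $\pi(\cdot\mid x)$ conditioned on $W(x)$, with $\Psi(x)=1$ if $Z(x)=0$. Then $\TV(\hat\pi,\pi)\le\pi(W(X)^c\mid X)+\Psi(X)$. By section 2.2, $E\pi(W(X)^c\mid X)=\Pr(|T(X)|>\Lambda)$. Hence
\[
E\,\TV(\hat\pi,\pi)\le2\Pr(|T(X)|>\Lambda)+E\bigl[\Psi(X)1\{|T(X)|\le\Lambda\}\bigr].
\]
The function $\Psi$ is invariant under shifts of $x$. The substitution $x=e+t$ therefore gives
\begin{align*}
\int_{|T(x)|\le\Lambda}\Psi(x)Z(x)\,dx
&=\iint\Psi(e)F(e)\,1\{|T(e)|\le\Lambda\}\,1\{|T(e)+t|\le\Lambda\}\,dt\,de\\
&=2\Lambda\,E\bigl[\Psi(X)1\{|T(X)|\le\Lambda\}\bigr].
\end{align*}
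For nonnegative integrable functions $p$ and $p'$ with positive integrals, the normalized versions have total variation distance at most $\int|p-p'|/\int p$. So
\[
\Psi(x)Z(x)\le\int_{W(x)}|F(x-t)-H(x)G(x-t)|\,dt ,
\]
and this is trivially true if $H(x)=0$ or $Z(x)=0$. When $|T(x)|\le\Lambda$, we have $W(x)\subset[-2\Lambda,2\Lambda]$. Integrating over $x$ and using \eqref{eq:prod} bounds $\int_{|T|\le\Lambda}\Psi Z$ by $4\Lambda C\sqrt\rho$. This proves the lemma.
\end{proof}

\subsection*{A.3}

We now prove Theorem 1. Note that $N\ge J^{3/2}$. Condition on the first $N$ periods, and suppose $\mathcal E_1\cap\mathcal E_2$ occurs. By Lemmas 1 and 3 and the Cauchy--Schwarz inequality,
\[
E\rho\le C\Bigl\{\Bigl(\frac{AJ^{3/2}}N\Bigr)^{1/2}+\frac{J\ell}{N\eta}+\eta^2A\sqrt J+\frac{J\ell\log N}N\Bigr\}.
\]
Take $\eta=(\sqrt J\,\ell/(AN))^{1/3}$. Each of the two middle terms then equals $(AJ^{5/2}\ell^2/N^2)^{1/3}$. If $\eta>1$, this quantity exceeds one and \eqref{eq:main} is trivial. Otherwise, apply Lemma 4 conditionally on the record, followed by Lemma 1 and Jensen's inequality. The probabilities of $\mathcal E_1^c$ and $\mathcal E_2^c$ are absorbed by the last term of \eqref{eq:main}. This proves \eqref{eq:main}.

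Now let $B\le\exp(J^{1/4})$ and $K=n/J^{3/2}$. Then $\ell\le J^{1/4}+\log n$, so
\begin{align*}
\frac{J^{5/2}\ell^2}{n^2}&\le2K^{-2}+2K^{-5/3}\frac{\log^2n}{n^{1/3}}\le CK^{-5/3},\\
\frac{J\ell\log n}n&\le K^{-5/6}\frac{\log n}{n^{1/6}}+K^{-2/3}\frac{\log^2n}{n^{1/3}}\le CK^{-2/3}.
\end{align*}
The last two terms of \eqref{eq:main} are therefore at most $C(A/K)^{1/4}$, which gives \eqref{eq:simple}. \qed

\subsection*{A.4}

We now prove Theorem 2. Constants in this subsection may depend on $f_0$. The density $f_0$ has finite Fisher information, and $\sqrt{f_0}$ is Lipschitz. Choose $\alpha>0$ such that $f_0\ge8\alpha$ and $f_0'\le-4\alpha$ on $[1,2]$. Let $k=\lceil n^{1/3}\rceil$, so that $k\le2n^{1/3}\le\sqrt J$.

\emph{The densities.} For $\theta\in(0,1)$ and $z\in[0,1]$, put
\[
u_\theta(z)=z-1\{z\ge\theta\}-6(\theta-\tfrac12)z(1-z).
\]
This function vanishes at $0$ and $1$, has integral zero, and satisfies $|u_\theta|\le2$. It jumps down by $1$ at $\theta$, and $|u_\theta'|\le4$ elsewhere. For $l=1,\dots,k$, let cell $l$ be the set of $x$ for which $z=k(|x|-1)-(l-1)$ lies in $[0,1]$. Given parameters $\theta_{j,l}$, define
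\[
f_j(x)=f_0(x)+\frac\alpha k\,u_{\theta_{j,l}}(z)\quad\text{on cell }l,
\]
and $f_j=f_0$ outside the cells. Each $f_j$ is a symmetric unimodal density with $|f_j/f_0-1|\le1/(4k)$.

\emph{The oracle.} Take $y=0$ and fix any values of the $\theta_{j,l}$. Put $h_j(t)=\|\phi_j(\cdot-t)-\phi_j\|^2$, an even function of $t$. On $(0,\infty)$, $\phi_j$ is nonincreasing, and it has $k$ jumps of size at least $c/k$ in $(1,2)$. The square of a sum of jumps is at least the sum of their squares. So, for $0<t\le1$,
\[
h_j(t)\ge\int_0^\infty(\phi_j(x)-\phi_j(x+t))^2\,dx\ge ct/k .
\]
On the other hand, $\sup_x|\phi_j(x)-\phi_j(x+t)|\le C(t+1/k)$ and $\int|\phi_j(x)-\phi_j(x+t)|\,dx\le Ct$. Thus $h_j(t)\le Ct/k$ for $0<t\le1/k$.

Let $r_0=k/J$, which is at most $1/k$, and let $Y(t)=\{F(X-t)/F(X)\}^{1/2}$. Then
\[
EY(t)=\prod_j\bigl(1-h_j(t)/2\bigr)\le e^{-c|t|/r_0}\quad(|t|\le1),\qquad
E(Y(t)-1)^2\le C|t|/r_0\quad(|t|\le r_0).
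\]
We use these two bounds in the manner of Ibragimov and Has'minskii (1981). Let $T_0$ be a sample median of the $X_j$. Let $T^*$ be the median of the density proportional to $Y(t)$ on $[T_0-\frac12,T_0+\frac12]$. This combination is equivariant, and $\Pr(|T_0|>1/4)\le2e^{-cJ}$ by Hoeffding's inequality. For $0<\beta\le1/4$ and $K\ge1$, Markov's inequality gives
\[
\Pr\Bigl(\int_{|t|\le\beta r_0}Y\,dt<\beta r_0\Bigr)\le C\sqrt\beta,\qquad
\Pr\Bigl(\int_{Kr_0<|t|\le1}Y\,dt\ge\beta r_0\Bigr)\le\frac{Ce^{-cK}}\beta .
\]
Outside these three events, more than half of the mass of the density lies in $[-Kr_0,Kr_0]$, and so $|T^*|\le Kr_0$. Choose $\beta$ small, and then $K$ and $J_0$ large, so that the three probabilities sum to at most $0.1$. The claim about $T^*$ follows with $C_0=2K$.

\emph{Any other method.} Draw the $\theta_{j,l}$ independently and uniformly from $(0,1)$. The likelihood of the record factorizes over the pairs $(j,l)$. Given the record, the $\theta_{j,l}$ are therefore independent, with densities $p_{j,l}$, say. The current errors are then independent, with densities $\bar f_j=E(f_j\mid\text{record})$.

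Averaging over $\theta_{j,l}$ removes the jump in cell $l$. Indeed, $\bar f_j$ is absolutely continuous, $\bar f_j\ge\frac34f_0$, and $|(\bar f_j-f_0)'|\le\alpha(4+p_{j,l}(z))$ almost everywhere on cell $l$. Hence
\begin{equation}\label{eq:fisher}
I(\bar f_j)\le C\Bigl(1+\frac1k\sum_{l=1}^k\int_0^1p_{j,l}^2\Bigr).
\end{equation}

Fix $(j,l)$. Let $f^\theta$ be $f_0$ perturbed in cell $l$ only, with parameter $\theta$. Let $\mathcal L(\theta)$ be the product of the ratios $f^\theta/f_0$ over the $n$ past errors of forecaster $j$. Then $p_{j,l}=\mathcal L/\int\mathcal L$. This depends only on the errors that fall in cell $l$, whose law is not affected by the perturbations in the other cells. Write $E_0$ for expectation under $f_0$. By a change of measure and Jensen's inequality,
\[
E\int p_{j,l}^2=E_0\frac{\int\mathcal L^2}{\int\mathcal L}
\le\iint E_0\frac{\mathcal L(\theta)^2}{\mathcal L(\theta')}\,d\theta\,d\theta'
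=\iint\Bigl(1+\int\frac{(f^\theta-f^{\theta'})^2}{f^{\theta'}}\Bigr)^n d\theta\,d\theta' .
\]
The innermost integral is at most $C/k^3$, and $n\le k^3$. So the right side is at most $C$, and \eqref{eq:fisher} gives $E\sum_jI(\bar f_j)\le CJ$.

Let $\mathbb P_t$ be the joint law of the record and $X$ when $y=t$, averaged over the $\theta_{j,l}$. By Fact 3, applied conditionally on the record, $\TV(\mathbb P_t,\mathbb P_0)\le C|t|\sqrt J$. Put $r=c_0J^{-1/2}$ and $t_i=3ri$ for $i=0,\dots,19$. The events $\{|\hat y-t_i|\le r\}$ are disjoint, so
\[
\frac1{20}\sum_{i=0}^{19}\mathbb P_{t_i}(|\hat y-t_i|\le r)\le\frac1{20}+57Cc_0 .
\]
This is at most $0.1$ when $c_0$ is small. Some target $t_i$ and some values of the $\theta_{j,l}$ then have success probability at most $0.1$. \qed

\subsection*{A.5}

We now prove Theorem 3. Constants in this subsection may depend on $\delta$, and $J$ is large. Here $\pi$ is still given by \eqref{eq:pi}, and it is the oracle's density for $m_{n+1}$.

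\emph{A short description of the oracle.} Fix constants $A\ge8$ and $K\ge1$, to be chosen below, and put $N=\lceil KJ^{3/2}\rceil$. Consider step 1 of section 2.3 on a hypothetical sample of $N$ error vectors from $F$. The event $\mathcal E_1$ has positive probability. So there exist $\Lambda$, $d_1,\dots,d_J$ and a rank for which the conclusions of Lemma 1 hold. Fix them.

Let $\eta=(K\sqrt J)^{-1/2}$. For forecaster $j$, define levels by $u_0=0$ and $u_{i+1}=u_i+\kappa+\eta(u_i-V_j)_+$. Let $\hat\phi_j$ be $\phi_j$ rounded down to the nearest level. It satisfies the assumptions of Lemma 4, and $R_j\le\eta(\phi_j-V_j)_+$. By \eqref{eq:top} and Lemma 1,
\[
\rho\le\sqrt{3A/K}+3A/K .
\]
Choose $A$ and then $K$ so large that Lemma 4 gives $E\,\TV(\hat\pi,\pi)\le\delta/8$.

At most $V_j/\kappa+1=\sqrt{Nw_j}+1$ levels lie below $V_j$. Above $V_j$, the gap between levels is multiplied by $1+\eta$ at each step. So at most $1+2\eta^{-1}\log(NB)$ further levels lie below $\sup\phi_j$. Since $\log(NB)\le CJ^{1/4}$, the factors of $G$ have at most $CJ^{3/2}$ breakpoints in total.

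Let $q=\lceil16/\delta\rceil$. Choose quantiles $z_1,\dots,z_q$ of the law of $\epsilon_i$ such that the uniform distribution on them approximates every interval probability to within $2/q$. Let $T^\circ(x)$ be the smallest maximizer of
\begin{equation}\label{eq:Phi}
\Phi(a)=\sum_{l=1}^q\int_{T(x)-\Lambda}^{T(x)+\Lambda}1\{|a-t-z_l|\le r\}\,G(x-t)\,dt .
\end{equation}
Given the differences of the forecasts, an equivariant rule that reports $a$ succeeds with probability $\int\Pr(|a-t-\epsilon_{n+1}|\le r)\,\pi(t\mid X)\,dt$. After normalization, $\Phi(a)$ approximates this to within $\TV(\hat\pi,\pi)+2/q$, uniformly in $a$. The success probability of $T^\circ$ is therefore within $2(\delta/8+2/q)\le\delta/2$ of the supremum in Theorem 3.

\emph{Learning the description.} Let $\mathcal R$ be the class of all rules defined by \eqref{eq:Phi}, where $T(x)$ is an order statistic of the $x_j-d_j$ and $G$ is a product of positive step functions with at most $CJ^{3/2}$ breakpoints in total. This class does not depend on the unknown laws, and it contains $T^\circ$. A member is specified by the rank, the number of breakpoints of each factor, and $D\le CJ^{3/2}$ real parameters. These parameters are $\Lambda$, the $d_j$, the $z_l$, the breakpoints and the heights. There are at most $J^{CJ}$ discrete choices. Fix one of them, and fix $n$ pairs of a forecast vector and an outcome.

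For each pair, $\Phi$ is continuous, piecewise linear and compactly supported, so its smallest maximizer is a kink. Every kink has the form $t_0+z_l\pm r$, where $t_0$ is either $x_j-d_j\pm\Lambda$ or $x_j$ minus a breakpoint of factor $j$. Thus there are at most $J^C$ candidate kinks, and each is affine in the real parameters.

The signs of at most $nJ^C$ affine functions determine the following for all $n$ pairs: which index gives $T(x)$, the order of the breakpoints and integration limits in \eqref{eq:Phi} at every candidate, the order of the candidates, and which candidates are within $r$ of the outcome. Once these signs are fixed, the value of $\Phi$ at each candidate is a polynomial of degree at most $J+1$ in the parameters. The signs of at most $nJ^C$ differences of these polynomials then determine the maximizers. Applying Fact 4 twice shows that $\mathcal R$ produces at most $(nJ)^{CJ^{3/2}}$ patterns of successes and failures.

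The success of an equivariant rule in period $i$ depends only on the vector $(e_{i,j}-\epsilon_i)_{j\le J}$, and these vectors are i.i.d. Let $\hat y$ be given by a rule in $\mathcal R$ with the most successes on the record. By Fact 4, its success probability is at least that of $T^\circ$ minus
\[
C\sqrt{J^{3/2}\log(nJ)/n}.
\]
This is at most $\delta/2$ when $n\ge C_\delta J^{3/2}\log J$ and $C_\delta$ is large enough. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bates, J. M. and Granger, C. W. J. (1969). The combination of forecasts. \emph{Operational Research Quarterly} 20, 451--468.
\item Birg\'e, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. \emph{Annals of Statistics} 15, 995--1012.
\item Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. \emph{ESAIM: Probability and Statistics} 9, 323--375.
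\item Cheng, G., Wang, S. and Yang, Y. (2015). Forecast combination under heavy-tailed errors. \emph{Econometrics} 3, 797--824.
\item Chierichetti, F., Dasgupta, A., Kumar, R. and Lattanzi, S. (2014). Learning entangled single-sample Gaussians. \emph{Proceedings of SODA}.
\item Compton, S. and Valiant, G. (2024). Near-optimal mean estimation with unknown, heteroskedastic variances. \emph{Proceedings of STOC}. arXiv:2312.02417.
\item Compton, S. and Valiant, G. (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Goldberg, P. W. and Jerrum, M. R. (1995). Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 131--148.
\item Grenander, U. (1956). On the theory of mortality measurement, Part II. \emph{Skandinavisk Aktuarietidskrift} 39, 125--153.
\item Guo, C., Huang, Z., Tang, Z. G. and Zhang, X. (2021). Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. \emph{Proceedings of COLT}.
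\item Han, Y., Shetty, A. and Shkrob, J. (2026). An empirical Bayes perspective on heteroskedastic mean estimation. arXiv:2603.13499.
\item Ibragimov, I. A. and Has'minskii, R. Z. (1981). \emph{Statistical Estimation: Asymptotic Theory}. Springer.
\item Lin, T. and Chen, Y. (2023). Sample complexity of forecast aggregation. \emph{Proceedings of NeurIPS}. arXiv:2207.13126.
\item Moulin, A., Esposito, E. and van der Hoeven, D. (2025). When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses. arXiv:2506.01722.
\item Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.
\item Shibukawa, Y. and Ito, S. (2026). Prediction with expert advice under heavy-tailed losses. arXiv:2610.14904.
\item Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. \emph{Annals of Statistics} 3, 267--284.
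\item Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds. \emph{Transactions of the American Mathematical Society} 133, 167--178.
\item Wellner, J. A. (1978). Limit theorems for the ratio of the empirical distribution function to the true distribution function. \emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 45, 73--88.
\item Yang, Y. (2004). Combining forecasting procedures: some theoretical results. \emph{Econometric Theory} 20, 176--222.
\end{list}}

\end{document}
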